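\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A direct derivation of Green generators\\ for inverses of band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boito and Eidelman gave algorithms that compute lower Green generators of the
inverse of a lower band matrix $A$: a QR algorithm for invertible $A$, and an
LU algorithm for strongly regular $A$. We prove both by one short induction,
which starts by applying a single elimination step to a column of $A^{-1}$.
No result from quasiseparable theory is used. The versions for two-sided band
matrices, whose cost is linear in the matrix size for fixed bandwidth, follow
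by discarding zero entries.
\end{abstract}

\section{Introduction}

The inverse of a band matrix is usually dense, but its off-diagonal blocks have
small rank. This is the content of Asplund's theorem \cite{Asplund}, by which
the inverses of lower band matrices are exactly the invertible lower Green
matrices of the same order. Descriptions of these inverses can be found in
\cite{BF,RBRF,OSZ} and in the books \cite{EGH,VVM}. Strang and Nguyen \cite{SN}
derive the rank conditions from the nullity theorem.

For computation one needs parameters, called generators, that realize the rank
conditions. Boito and Eidelman \cite{BE} obtained them from a triangularization
of the band matrix. Their main result, \cite[Theorem 4.3]{BE}, takes two
families of generators from the unitary transforms of a QR factorization and
computes the third by a backward recursion. They also give an LU counterpart
\cite[Theorem 5.6]{BE} and versions for two-sided band matrices
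\cite[Theorems 4.4 and 5.8]{BE}. In \cite{BE2} they use Green representations
to bound the decay of the inverse under a diagonal dominance hypothesis.

The proof of the main result in \cite{BE}, which is the only one we know,
follows the formula $A^{-1}=R^{-1}U^*$. Generators of $U^*$ are obtained from
\cite[Lemma 20.2]{EGH}. A theorem on the product of a triangular matrix and a
Green matrix is then proved with the help of
\cite[Corollary 5.2 and Lemma 5.3]{EGH}. The resulting formulas contain
trailing blocks of $R^{-1}$, which are removed by block inversion. The last
generator needs an induction of its own.

Here these four steps are replaced by one. We apply the identity that defines
an elimination step to the solution $u$ of $Au=b$. Its two block rows show
that, once the nonzero entries of $b$ have been passed, the rest of $u$ is a
linear function of a short state vector. The matrix of this function obeys the
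recursion of \cite{BE}. Taking for $b$ the columns of the identity finishes the
proof. The transforms only have to be invertible, so the same argument serves
for QR, for LU, and for LU with row interchanges.

The algorithms, and most of our notation, are those of Boito and Eidelman, who
also begin with general transforms \cite[Section 3]{BE}. Our contribution is
the proof, and it draws on two classical ideas. One is to read a structured
matrix as a time-varying linear system with a state variable; see
\cite{GK,GKK,DV,EGH}. The other is to obtain selected entries of an inverse by
back substitution, without inverting the triangular factor; see \cite{TFC,ET}.

Section \ref{sec:def} fixes the definitions, and Section \ref{sec:main}
contains the proof. Sections \ref{sec:QR} and \ref{sec:LU} specialize it to the
four theorems quoted above. Section \ref{sec:ex} works through a small example.

\section{Band matrices and Green generators}\label{sec:def}

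Throughout, $N>r>0$ and matrices are complex. We use MATLAB notation for
submatrices and write $e_j$ for the coordinate vectors. An $N\times N$ matrix
$A$ is {\it lower band of order $r$} if $A(i,j)=0$ whenever $i>j+r$. It is
{\it upper band} of that order if $A^T$ is lower band, and {\it two-sided band}
if it is both. It is {\it strongly regular} if its leading principal minors are
nonzero.

Consider matrices $p(k),q(k),a(k)$, $k=1,\dots,N-r$, of sizes $1\times r$,
$r\times1$, $r\times r$, and an $r\times r$ matrix $P_{N-r+1}$. Put
\begin{equation}\label{stack}
P_k=\begin{pmatrix}p(k)\\P_{k+1}a(k)\end{pmatrix},\qquad k=N-r,\dots,1.
\end{equation}
These data are {\it lower Green generators} of an $N\times N$ matrix $B$ if
\begin{equation}\label{green}
B(:,1:r)=P_1,\qquad B(k+1:N,\,k+r)=P_{k+1}q(k),\quad k=1,\dots,N-r.
\end{equation}
This is the definition of \cite[Section 2]{BE}, read by columns. To see this,
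group the first $r$ columns of $B$ into block column $0$ and the last $r$ rows
into block row $N-r+1$. Expanding (\ref{stack}) then turns (\ref{green}) into
the block formula
\[
B'(i,j)=p(i)a(i-1)\cdots a(j+1)q(j),\qquad 0\le j<i\le N-r+1,
\]
in which $q(0)$ stands for $I_r$ and $p(N-r+1)$ for $P_{N-r+1}$.

The generators describe the entries $B(i,j)$ with $j<i+r$. By (\ref{stack}) and
(\ref{green}), the columns of $B(k:N,1:k+r-1)$ lie in the column space of
$P_k$. These submatrices therefore have rank at most $r$ for $k=1,\dots,N-r$,
that is, $B$ is a {\it lower Green matrix of order $r$}. Thus the direction of
Asplund's theorem from band to Green matrices is a consequence of what follows;
we do not assume it.

\section{The inversion by local transforms}\label{sec:main}

\subsection{The elimination}

Let $A$ be an invertible lower band matrix of order $r$. Start from
$Y_0=A(1:r,:)$. For $k=1,\dots,N$ form the matrix $W_k$ below, choose any
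invertible $G_k$ that maps the first column of $W_k$ to a multiple of $e_1$,
and define the number $x_k$, the row $X_k$ and the matrix $Y_k$ by
\begin{equation}\label{step}
W_k=\begin{pmatrix}Y_{k-1}\\A(k+r,k:N)\end{pmatrix},\qquad
G_kW_k=\begin{pmatrix}x_k&X_k\\0&Y_k\end{pmatrix}.
\end{equation}
Partition the transform as
\begin{equation}\label{part}
G_k=\begin{pmatrix}p_G(k)&d_G(k)\\a(k)&q(k)\end{pmatrix},
\end{equation}
where the first block row is a single row and the block columns match the two
block rows of $W_k$.

When $k+r>N$ there is no row $k+r$. It is then omitted from $W_k$, and
$d_G(k)$, $q(k)$ and all terms containing them are omitted too. So $Y_k$ has
size $\min(r,N-k)\times(N-k)$, and $G_k$ has order $\min(r,N-k)+1$. The
matrices $X_N,Y_N,a(N)$ are empty, and a product with an empty inner dimension
is zero.

The next lemma records that this is ordinary band elimination. Let
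$\tilde G_k=I_{k-1}\oplus G_k\oplus I$, of order $N$, and let $R$ be the upper
triangular matrix with $R(k,k:N)=(x_k\;\;X_k)$.

\begin{lemma}\label{elim}
We have $\tilde G_N\cdots\tilde G_1A=R$. In particular, every $x_k$ is nonzero.
\end{lemma}

\begin{proof}
We claim that $M_k=\tilde G_k\cdots\tilde G_1A$ consists of the first $k$ rows
of $R$, then $(0\;\;Y_k)$, then the rows of $A$ with index greater than $k+r$.
This holds for $k=0$. If it holds for $k-1$, then, since $A(k+r,1:k-1)=0$, the
rows of $M_{k-1}$ on which $G_k$ acts form the matrix $(0\;\;W_k)$, and
(\ref{step}) gives the claim for $k$. Hence $R=M_N$, a product of invertible
matrices.
\end{proof}

\subsection{The generators of the inverse}

\begin{theorem}\label{main}
Let $A$ be an invertible lower band matrix of order $r$.

1. Carry out (\ref{step}) with any invertible transforms $G_k$, and partition
them as in (\ref{part}).

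2. Starting from the empty matrix $P_{N+1}$, compute for $k=N,\dots,1$
\begin{equation}\label{rec}
p(k)=\frac1{x_k}\bigl(p_G(k)-X_kP_{k+1}a(k)\bigr),\qquad
P_k=\begin{pmatrix}p(k)\\P_{k+1}a(k)\end{pmatrix}.
\end{equation}

Then $p(k),q(k),a(k)$ $(k=1,\dots,N-r)$ and $P_{N-r+1}$ are lower Green
generators of $A^{-1}$. Moreover $P_{N-r+1}=Y_{N-r}^{-1}$.
\end{theorem}

\begin{proof}
Let $Au=b$, and put $s_k=Y_{k-1}u(k:N)$, so that $s_1=b(1:r)$. The band
condition gives $A(k+r,k:N)\,u(k:N)=b_{k+r}$. Multiplying (\ref{step}) on the
right by $u(k:N)$, we therefore get
\begin{align}
x_ku_k+X_ku(k+1:N)&=p_G(k)s_k+d_G(k)b_{k+r},\label{top}\\
s_{k+1}&=a(k)s_k+q(k)b_{k+r}.\label{bot}
\end{align}
We show by downward induction on $k$ that
\begin{equation}\label{key}
u(k:N)=P_ks_k\qquad\text{if $b_j=0$ for all $j\ge k+r$.}
\end{equation}
For $k=N+1$ both sides are empty. For $k\le N$ the hypothesis removes the terms
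with $b_{k+r}$. The case $k+1$ and (\ref{bot}) give
$u(k+1:N)=P_{k+1}a(k)s_k$, and then (\ref{top}) gives $u_k=p(k)s_k$. This
proves (\ref{key}).

Now take $b=e_j$, so that $u$ is column $j$ of $A^{-1}$. If $j\le r$, then
(\ref{key}) gives $u=P_1s_1=P_1(:,j)$. If $j=k+r$ with $k\ge1$, then $s_1=0$,
and (\ref{bot}) gives $s_1=\dots=s_k=0$ and $s_{k+1}=q(k)$. Hence
$u(k+1:N)=P_{k+1}q(k)$ by (\ref{key}). These are the relations (\ref{green}).

Finally, for $k=N-r+1$ the condition in (\ref{key}) holds for every $u$, so
$P_{N-r+1}Y_{N-r}=I_r$.
\end{proof}

For a two-sided band matrix, only the first few rows of $P_k$ are ever needed.

\begin{cor}\label{trunc}
In Theorem \ref{main}, let $A$ be two-sided band of order $r$. Then $W_k$ and
$G_kW_k$ vanish outside their first $2r+1$ columns, so $R$ is upper band of
order $2r$.

Let $w$ be any integer with $r\le w\le2r$ such that $R$ is upper band of order
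$w$, and let $\tilde X_k$ consist of the first $\min(w,N-k)$ entries of $X_k$.
Then the generators $p(k)$ are obtained from $t_{N-r+1}=Y_{N-r}^{-1}$ by
computing, for $k=N-r,\dots,1$,
\begin{equation}\label{short}
p(k)=\frac1{x_k}\bigl(p_G(k)-\tilde X_kt_{k+1}a(k)\bigr),\qquad
t_k=\begin{pmatrix}p(k)\\t_{k+1}a(k)\end{pmatrix}_{\le w},
\end{equation}
where the subscript means that any rows after the first $w$ are deleted. Apart
from the choice of the $G_k$, all the generators are computed in $O(r^3N)$
arithmetic operations.
\end{cor}

\begin{proof}
The rows of $(0\;\;W_k)$ are linear combinations of rows of $A$ with index at
most $k+r$, and these vanish beyond column $k+2r$. This proves the first
assertion. Put $t_k=(P_k)_{\le w}$; for $k=N-r+1$ this is all of $P_k$, as
$w\ge r$. Since $X_k=(\tilde X_k\;\;0)$, we have
$X_kP_{k+1}=\tilde X_kt_{k+1}$, and (\ref{rec}) becomes (\ref{short}). When the
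zero columns are skipped, each step of (\ref{step}) and (\ref{short}) involves
only matrices with at most $2r+1$ rows and columns. It costs $O(r^3)$
operations, as does the inversion of $Y_{N-r}$.
\end{proof}

\section{The QR algorithm}\label{sec:QR}

It remains to choose the transforms. Unitary ones give Theorems 4.3 and 4.4 of
\cite{BE}. Here and in the next section we state the results with the boundary
steps included in the general step, and with evident misprints in sizes and
indices corrected.

\subsection{The lower band case}

\begin{theorem}\label{QR}
Let $A$ be an invertible lower band matrix of order $r$.

1. For $k=1,\dots,N-1$ choose any unitary $U_k$ such that $U_k^*W_k(:,1)$ is a
multiple of $e_1$, and perform (\ref{step}) and (\ref{part}) with $G_k=U_k^*$,
writing $p_U$ for $p_G$. Put $x_N=Y_{N-1}$.

2. Put $P_N=1/x_N$, and compute for $k=N-1,\dots,1$
\[
p(k)=\frac1{x_k}\bigl(p_U(k)-X_kP_{k+1}a(k)\bigr),\qquad
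P_k=\begin{pmatrix}p(k)\\P_{k+1}a(k)\end{pmatrix}.
\]

Then $A=\tilde U_1\cdots\tilde U_{N-1}R$, where
$\tilde U_k=I_{k-1}\oplus U_k\oplus I$. The matrices $p(k),q(k),a(k)$
$(k=1,\dots,N-r)$ and $P_{N-r+1}$ are lower Green generators of $A^{-1}$, and
\[
a(k)a(k)^*+q(k)q(k)^*=I_r,\qquad k=1,\dots,N-r.
\]
\end{theorem}

\begin{proof}
Suitable $U_k$ exist, for instance Householder reflections. Apply Lemma
\ref{elim} and Theorem \ref{main} with $G_N=1$. The last identity says that the
last $r$ rows of $U_k^*$ are orthonormal.
\end{proof}

\subsection{The two-sided case}

\begin{theorem}\label{QR2}
Let $A$ be an invertible two-sided band matrix of order $r$. Then the factor
$R$ in Theorem \ref{QR} is upper band of order $2r$, and Step 1 needs only the
first $2r+1$ columns of each $W_k$. The last generator is
$P_{N-r+1}=T^{-1}\hat U^*$, where $Y_{N-r}=\hat UT$ is a QR factorization, and
the generators $p(k)$ are given by (\ref{short}) with $w=2r$. With Householder
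reflections the total cost is $O(r^3N)$.
\end{theorem}

\begin{proof}
Use $P_{N-r+1}=Y_{N-r}^{-1}$ and Corollary \ref{trunc}. Each reflection is
formed in $O(r^2)$ operations.
\end{proof}

\section{The LU algorithm}\label{sec:LU}

Gauss transforms give Theorems 5.6 and 5.8 of \cite{BE}.

\begin{theorem}\label{LU}
Let $A$ be a strongly regular lower band matrix of order $r$. Then
(\ref{step}) can be carried out with
\begin{equation}\label{gauss}
G_k=L_k=\begin{pmatrix}1&0\\-f_k&I\end{pmatrix},\qquad
f_k=\frac{W_k(2:\mathrm{end},1)}{W_k(1,1)}.
\end{equation}
It yields $A=LR$ with $L$ unit lower triangular, and its last $r$ steps yield
an LU factorization $Y_{N-r}=TS$. Lower Green generators of $A^{-1}$ are given
by $P_{N-r+1}=S^{-1}T^{-1}$ and, for $k=N-r,\dots,1$, by
\[
a(k)=(-f_k\;\;e_1\;\cdots\;e_{r-1}),\qquad q(k)=e_r,\qquad
p(k)=\frac1{x_k}\bigl(e_1^T-X_kP_{k+1}a(k)\bigr),
\]
where $e_j\in\mathbb C^r$ and $P_k$ is as in (\ref{stack}).
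\end{theorem}

\begin{proof}
Suppose that $k-1$ steps have been made. The matrix $M_{k-1}$ from the proof of
Lemma \ref{elim} is a unit lower triangular matrix times $A$, so it has the
same leading principal minors as $A$. Its leading $k\times k$ block is upper
triangular with last diagonal entry $W_k(1,1)$. Hence $W_k(1,1)\ne0$, and step
$k$ is defined. The factorizations follow from (\ref{step}) and Lemma
\ref{elim}. The generators are those of Theorem \ref{main}, with the blocks
(\ref{part}) read from (\ref{gauss}).
\end{proof}

\begin{theorem}\label{LU2}
Let $A$ be a strongly regular two-sided band matrix of order $r$. Then the
factor $R$ in Theorem \ref{LU} is upper band of order $r$, and step $k$ changes
only the first $r+1$ columns of $W_k$. The generators $p(k)$ are given by
(\ref{short}) with $w=r$, and the total cost is $O(r^3N)$.
\end{theorem}

\begin{proof}
Row $k$ of $R=L^{-1}A$ is a combination of the first $k$ rows of $A$, so it
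vanishes beyond column $k+r$. Step $k$ only subtracts multiples of this row
from other rows. Now apply Corollary \ref{trunc}.
\end{proof}

\begin{remark}
For an invertible lower band matrix that is not strongly regular, one can use
row interchanges. The first column of $W_k$ is never zero, since otherwise any
completion of the elimination would have $x_k=0$, contrary to Lemma \ref{elim}.
So one may take $G_k=L_k\Pi_k$, where the permutation $\Pi_k$ brings an entry
of largest modulus in that column to the top and $L_k$ is the Gauss transform
of $\Pi_kW_k$. Theorem \ref{main} applies as it stands, and so does Corollary
\ref{trunc}, with $w=2r$, in the two-sided case.
\end{remark}

\section{A numerical example}\label{sec:ex}

The following computation illustrates the indexing and plays no part in the
proofs.

\medskip\noindent{\bf Example 1.} Let $N=4$, $r=2$ and
\[
A=\begin{pmatrix}0&1&1&0\\1&1&0&1\\1&2&2&1\\0&1&2&1\end{pmatrix},\quad
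G_1=\left(\begin{array}{rr|r}0&1&0\\\hline1&0&0\\0&-1&1\end{array}\right),\quad
G_2=\left(\begin{array}{rr|r}1&0&0\\\hline-1&1&0\\-1&0&1\end{array}\right).
\]
The lines show the partition (\ref{part}), and $G_1$ includes a row
interchange. From (\ref{step}) we get $x_1=x_2=1$, $X_1=(1\;\;0\;\;1)$,
$X_2=(1\;\;0)$ and
$Y_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Starting from
$P_3=Y_2^{-1}$, the recursion (\ref{rec}) gives
\[
P_3=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad
P_2=\begin{pmatrix}2&-1\\-1&1\\0&-1\end{pmatrix},\qquad
P_1=\begin{pmatrix}-2&-1\\2&1\\-1&-1\\0&1\end{pmatrix}.
\]
Here $q(1)=q(2)=e_2$. In agreement with (\ref{green}), the matrix
\[
A^{-1}=\begin{pmatrix}-2&-1&2&-1\\2&1&-1&0\\-1&-1&1&0\\0&1&-1&1\end{pmatrix}
\]
begins with $P_1$, and its third and fourth columns end with $P_2e_2$ and
$P_3e_2$.

\section{Conclusions}

The four inversion algorithms of \cite{BE} follow from the single relation
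(\ref{key}). This relation also explains the matrix $P_k$: it recovers
$u(k:N)$ from the state $s_k$ when the remaining equations are homogeneous.
The choice between QR and LU plays no role in its proof. All our statements
concern exact arithmetic; for experiments on rounding errors see
\cite[Section 6]{BE}.

\begin{thebibliography}{99}

\bibitem{Asplund}
E.~Asplund, Inverses of matrices $\{a_{ij}\}$ which satisfy $a_{ij}=0$ for
$j>i+p$. Mathematica Scandinavica 7 (1959), 57--60.

\bibitem{BF}
W.~W.~Barrett and P.~J.~Feinsilver, Inverses of banded matrices. Linear Algebra
and its Applications 41 (1981), 111--130.

\bibitem{BE}
P.~Boito and Y.~Eidelman, Computation of quasiseparable representations of
Green matrices. arXiv:2308.02701 (2023).

\bibitem{BE2}
P.~Boito and Y.~Eidelman, Quasiseparable LU decay bounds for inverses of banded
matrices. arXiv:2506.16339 (2025).

\bibitem{DV}
P.~Dewilde and A.-J.~van der Veen, Time-varying systems and computations.
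Kluwer, Boston, 1998.

\bibitem{EGH}
Y.~Eidelman, I.~Gohberg, and I.~Haimovici, Separable type representations of
matrices and fast algorithms. Volume 1. Birkh\"auser, 2013.

\bibitem{ET}
A.~M.~Erisman and W.~F.~Tinney, On computing certain elements of the inverse of
a sparse matrix. Communications of the ACM 18 (1975), 177--179.

\bibitem{GK}
I.~Gohberg and M.~A.~Kaashoek, Time varying linear systems with boundary
conditions and integral operators, I. The transfer operator and its properties.
Integral Equations and Operator Theory 7 (1984), 325--391.

\bibitem{GKK}
I.~Gohberg, T.~Kailath, and I.~Koltracht, Linear complexity algorithms for
semiseparable matrices. Integral Equations and Operator Theory 8 (1985),
780--804.

\bibitem{OSZ}
V.~Olshevsky, G.~Strang, and P.~Zhlobich, Green's matrices. Linear Algebra and
its Applications 432 (2010), 218--241.

\bibitem{RBRF}
P.~R\'ozsa, R.~Bevilacqua, F.~Romani, and P.~Favati, On band matrices and their
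inverses. Linear Algebra and its Applications 150 (1991), 287--295.

\bibitem{SN}
G.~Strang and T.~Nguyen, The interplay of ranks of submatrices. SIAM Review 46
(2004), 637--646.

\bibitem{TFC}
K.~Takahashi, J.~Fagan, and M.-S.~Chen, Formation of a sparse bus impedance
matrix and its application to short circuit study. Proceedings of the 8th PICA
Conference, Minneapolis, 1973.

\bibitem{VVM}
R.~Vandebril, M.~Van Barel, and N.~Mastronardi, Matrix computations and
semiseparable matrices. Vol.~1: Linear systems. Johns Hopkins University Press,
Baltimore, 2008.

\end{thebibliography}
\end{document}
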